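# A Short Proof of the Sample Bound for Best Response Learning in Finite Horizon Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents in a decentralized partially observable Markov decision process (Dec-POMDP) can learn without a model by alternately estimating best responses. Banerjee, Lyle, Kraemer and Yellamraju bounded the number of samples per leaf that their algorithm, MCQ-ALT, needs for this purpose. We prove their theorem with one concentration inequality and one induction. The proof does not bound the error of the learned model, or distinguish the hidden scenarios of the other agent. It also gives more: the per-leaf requirement is polynomial rather than exponential in the horizon, and depends on neither the number of states nor their reachability.

## 1. INTRODUCTION

Dec-POMDPs model teams of agents that must coordinate using only private observations. In the algorithm MCQ-ALT of Banerjee et al. [3, 2], one agent holds its policy fixed while the other explores its own tree of histories. The learner collects $N$ samples at each leaf and backs values up to the root. The main theorem of [3], its Theorem 3, gives a value of $N$ that makes the root values accurate with high probability.

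The original proof, which is the only one we know, first shows that the learned model is accurate. It divides the samples into exponentially many classes, according to the hidden state and the other agent's history. A sampling theorem for such mixtures, whose proof is deferred to a technical report, is applied once to rewards and once to transitions. A further lemma converts the two model errors into a value error. Later work [1] reduces the sampling cost by modifying the algorithm to prune the tree.

In this paper we bypass these steps. Each backup is an average, so its error is the average of some bounded, mean-zero residuals plus the average error of the children. The first term concentrates, and the second is handled by induction.

The tools are classical. Applying concentration to a true value function, rather than to transition probabilities, is an idea we take from Kearns and Singh [9] and from Kearns, Mansour and Ng [8]. The sparse sampling analysis in [8] is the closest argument to ours. Those papers, like the simple analysis of certainty equivalence in [7], work with a prescribed number of independent samples. In MCQ-ALT, sample sizes depend on the data, and samples from one episode are dependent. We therefore use a time-uniform version of Hoeffding's inequality [5], which is a case of a bound of Blackwell [4] (see also [6]), and we include its proof. Our contribution is to show that these tools prove the full theorem for MCQ-ALT, with a smaller $N$.

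## 2. DECENTRALIZED POMDP

As in [3], there are two agents, each with finite action set $A$ and finite observation set $\Omega$, and a finite set $S$ of hidden states. An *episode* starts afresh from a fixed state distribution and lasts $T$ steps. At each step:

- Both agents choose actions.
- They receive a reward determined by the state and the joint action, of magnitude at most $R_{\max}>0$.
- The next state and the private observations are drawn from the transition and observation models.

One agent, the *learner*, seeks a best response to a fixed policy $\pi$ of the other. We suppress $\pi$ in the notation.

## 3. RL FOR DEC-POMDPS

A *history* $h$ of level $t$ lists the learner's first $t$ actions and observations. Its *children* are the histories $(h,a,\omega)$. The *root* is the empty history $\emptyset$, and histories of level $T-1$ are *full length*. The number of pairs $(h,a)$ of levels $0,\dots,T-1$ is

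$$\beta=|A|\sum_{t=0}^{T-1}(|A||\Omega|)^t.$$

Suppose the learner plays the actions listed in $h$, followed by $a$. Condition on its receiving the observations listed in $h$, and let $P_{h,a}$ be the law of the reward and observation $(r,\omega)$ that follow $a$. Histories whose observations have probability zero almost surely never occur, and we discard them. The best response values are

$$Q^*(h,a)=E_{(r,\omega)\sim P_{h,a}}\big[r+V^*(h,a,\omega)\big],\qquad V^*(h)=\max_aQ^*(h,a), \tag{1}$$

with $V^*=0$ at level $T$. This is equation 2 of [3], whose functions $R^*$ and $H^*$ are the mean of $r$ and the law of $\omega$ under $P_{h,a}$.

### 3.1 The Algorithm: MCQ-ALT

The algorithm has a positive integer parameter $N$. Initially no history is marked "Known".

- **Acting.** At a history that is not Known, the learner plays an action it has used least often there, breaking ties randomly. At a Known history it maximizes $Q$. Each play of $a$ at $h$ gives one sample $(r,\omega)$ for the pair $(h,a)$.
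- **Readiness.** After an episode, the learner examines the histories just visited, longest first. A full length history is *ready* if each action has at least $N$ samples. A shorter one is ready if all its children encountered so far are Known.
- **Backup.** A ready history $h$ is marked Known. For each $a$, using the samples $(r_i,\omega_i)_{i=1}^n$ of $(h,a)$ collected so far, the learner sets
$$Q(h,a)=\frac1n\sum_{i=1}^n\big(r_i+V(h,a,\omega_i)\big), \tag{2}$$
where $V(h')=\max_bQ(h',b)$, and $V=0$ at level $T$.
- **Stopping.** The learner halts when the root is Known.

Grouping the terms of equation 2 by observation gives the update $\hat R+\sum\hat H\max Q$ of [3]. Our analysis holds whether or not Known histories are backed up again. We write

$$\|Q_0-Q_0^*\|=\max_a|Q(\emptyset,a)-Q^*(\emptyset,a)|.$$

These rules follow the text of [3, Section 4.1]. The pseudocode printed there runs its upward loop even when the full length history is not Known. We treat this as a misprint, since it would halt the learner after one episode regardless of $N$.

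## 4. ANALYSIS

We use one outside result, Ville's maximal inequality [10]: if $(W_k)$ is a nonnegative supermartingale with $W_0=1$, then $P(\exists k:W_k\ge x)\le 1/x$ for every $x>0$.

### 4.1 The Sampling Process

We first record three direct consequences of the rules.

**Lemma 1.** *(a) Given the earlier episodes, and given that the current episode plays $a$ at $h$, the resulting sample has law $P_{h,a}$.*

*(b) Every backup uses $n\ge N$ samples for each action.*

*(c) The algorithm halts almost surely.*

**Proof:** (a) Fix the earlier episodes and draw the tie-breaking choices in advance. The learner's action is then a fixed function of its history. If this function agrees with the actions in $(h,a)$, the pair is played exactly when the observations in $h$ occur, which is the conditioning that defines $P_{h,a}$. Otherwise the pair is not played.

(b) At the first backup of $h$, following Known children downward leads to a full length history, possibly $h$ itself, with at least $N|A|$ visits. So $h$ also has at least $N|A|$ visits. Its action counts at that time differ by at most one, so each is at least $N$. Counts never decrease.

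(c) By (a), almost surely every pair played infinitely often yields each of its possible observations infinitely often. If such a run never halts, the root is visited infinitely often and is never Known. Take a longest history $h$ with these two properties. Every action at $h$ is played infinitely often, so $h$ cannot be full length. Each of its encountered children is visited infinitely often, and is therefore eventually Known. Then $h$ becomes ready, a contradiction. □

Define the *residual* of a sample $(r,\omega)$ of $(h,a)$ as

$$Z=r+V^*(h,a,\omega)-Q^*(h,a).$$

By equation 1, it has mean zero under $P_{h,a}$. The next lemma controls its averages at all large sample sizes at once.

**Lemma 2.** *Fix a pair $(h,a)$ whose residuals satisfy $|Z|\le B$, and let $Z_1,Z_2,\dots$ be the residuals collected for it during the run. For $\epsilon,m>0$,*

$$P\big(\exists n\ge m:\ |Z_1+\dots+Z_n|>n\epsilon\big)\le2e^{-m\epsilon^2/(2B^2)}.$$

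**Proof:** Put $\lambda=\epsilon/B^2$. By convexity, $e^{\lambda Z}\le\cosh(\lambda B)+(Z/B)\sinh(\lambda B)$. Hence, under $P_{h,a}$,

$$E[e^{\lambda Z}]\le\cosh(\lambda B)\le e^{\lambda^2B^2/2}=e^{\lambda\epsilon/2}.$$

Let $W_k=\prod_i e^{\lambda(Z_i-\epsilon/2)}$, where the product is over the samples of $(h,a)$ in the first $k$ episodes, and keep $W_k$ constant after halting. An episode that misses $(h,a)$ leaves $W_k$ unchanged. By Lemma 1(a), an episode that plays $(h,a)$ multiplies $W_k$ by a factor of conditional mean at most 1. So $(W_k)$ is a nonnegative supermartingale with $W_0=1$.

If $Z_1+\dots+Z_n>n\epsilon$ for some $n\ge m$, then some $W_k$ exceeds $e^{\lambda m\epsilon/2}=e^{m\epsilon^2/(2B^2)}$. Apply Ville's inequality, and repeat with $-Z$ in place of $Z$. □

### 4.2 Derivation of N

Let $c=T$ if $|\Omega|\ge2$, and $c=1$ if $|\Omega|=1$. Equation 4 below is the condition of [3, Theorem 3]. In it, $\rho>0$ is the minimum reachability of [3, Definition 1], whose value plays no role here.

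**Theorem 3.** *Let $\alpha>0$ and $0<\delta<1$. With probability at least $1-\delta$, MCQ-ALT halts with $\|Q_0-Q_0^*\|\le\alpha$, provided that*

$$N\ge\frac{8(cTR_{\max})^2}{\alpha^2}\ln(2\beta/\delta). \tag{3}$$

*In particular, the conclusion holds whenever*

$$N\ge\max(|S|^2|\Omega|^{T-1},4/\rho)\,\frac{(4R_{\max}T|S|)^2|\Omega|^{T+1}}{\alpha^2}\,\ln(16|S|^2|\Omega|^T\beta/\delta). \tag{4}$$

**Proof:** Every residual has magnitude at most $B=2cR_{\max}$. Indeed, $r+V^*$ and $Q^*$ each have magnitude at most $TR_{\max}$, and when $|\Omega|=1$ the residual is just $r-E[r]$.

Apply Lemma 2 with $\epsilon=\alpha/T$ and $m=N$ to each of the at most $\beta$ pairs. By equation 3 and a union bound, with probability at least $1-\delta$ the first $n$ residuals of every pair have average at most $\epsilon$ in magnitude, for every $n\ge N$ reached. Assume this event.

We claim that every $Q$ value ever computed at level $t$ is within $(T-t)\epsilon$ of $Q^*$. Taking maxima over actions then gives the same bound for $V$. We use backward induction, starting from $V=V^*=0$ at level $T$. For a backup at level $t$, subtracting $Q^*(h,a)$ from equation 2 gives

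$$Q(h,a)-Q^*(h,a)=\frac1n\sum_{i=1}^nZ_i+\frac1n\sum_{i=1}^n(V-V^*)(h,a,\omega_i). \tag{5}$$

Since $n\ge N$ by Lemma 1(b), the first average is at most $\epsilon$ in magnitude. Each child in the second average is at level $T$ or has already been backed up, so that average is at most $(T-t-1)\epsilon$ in magnitude. This proves the claim. By Lemma 1(c) the root is almost surely backed up, and its error is at most $T\epsilon=\alpha$.

Finally, the right side of equation 4 is at least

$$\frac{16(|\Omega|^TTR_{\max})^2}{\alpha^2}\ln(2\beta/\delta).$$

Since $c\le|\Omega|^T$, equation 4 implies equation 3. □

The proof needs no independence between different pairs. It also avoids the estimate $\max Q^*_{t+1}\le R_{\max}$ used in the proof of [3, Lemma 2], which can fail when $R_{\max}$ bounds the reward of a single step.

### 4.3 Dependence on the Horizon

Theorem 3 is now proved, and equation 3 is polynomial in $T$. As a supplement, we note that the same argument gives a linear bound, because histories near the root receive many more than $N$ samples.

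**Theorem 4.** *If $|A|\ge2$, the conclusion of Theorem 3 holds whenever $N\ge(33R_{\max}/\alpha)^2\ln(2\beta/\delta)$.*

**Proof:** Consider a backup of a history that is not full length. By Lemma 1(b) each action has been played, so it leads to a Known child. That action has at least as many samples as all the actions at the child together. By induction, a backup at level $T-k$ uses at least $|A|^{k-1}N\ge2^{k-1}N$ samples per action.

Put $L=\ln(2\beta/\delta)$. At level $T-k$, apply Lemma 2 with

$$B=2kR_{\max},\qquad m=2^{k-1}N,\qquad \epsilon_k=4k\,2^{-k/2}R_{\max}\sqrt{L/N}.$$

Each pair fails with probability at most $2e^{-L}=\delta/\beta$. If none fails, induction on equation 5 bounds the root error by $\sum_{k=1}^T\epsilon_k$. Since $\sum_{k\ge1}k2^{-k/2}=4+3\sqrt2<33/4$, this is at most $33R_{\max}\sqrt{L/N}\le\alpha$. □

For $|A|\ge 2$ we have $\beta\le2(|A||\Omega|)^T$, so this requirement grows linearly in $T$.

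## 5. CONCLUSION

We have proved the sample bound for MCQ-ALT by splitting the error of a backup into two averages. The hidden state and the other agent's history affect the law of a residual, but the proof uses only its mean and its range. The exponential factor in the per-leaf bound of [3] therefore comes from the method of analysis and is not required by the algorithm. The total number of episodes is a separate matter. It remains exponential in $T$ in general, since the tree has exponentially many leaves.
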